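# Convergence or Chaos: A Dichotomy for Extra-gradient in Constrained Periodic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Li, Panageas and Wang (2024) proved that extra-gradient multiplicative weights (Extra-MWU) converges in periodic zero-sum games with a unique common fully mixed equilibrium. Their experiments suggest that, without a common equilibrium, it converges to a cycle with the period of the game. We ask which collections of games have this property for every order of play. Consider any finite collection whose convex hull contains a game with a unique, fully mixed equilibrium. We prove that if the games have no common equilibrium, then for every sufficiently small step size some periodic order gives both Extra-MWU and optimistic MWU a horseshoe. The order alone can also steer almost any finite list of initial profiles, simultaneously, arbitrarily close to any targets. These results hold in every dimension, with no genericity assumption, however close the equilibria are.

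## 1 Introduction

In a periodic zero-sum game, two learners face a sequence of payoff matrices that repeats. Most positive results assume that these matrices share an equilibrium. Under that assumption, replicator dynamics is recurrent (Fiez et al., 2021), and extra-gradient methods converge although optimistic methods can diverge. This separation was proved without constraints by Feng et al. (2023) and on the simplex by Feng et al. (2024).

Less is known when the equilibrium moves. Fujimoto et al. (2025) prove that resonance can make continuous-time gradient descent-ascent diverge in unconstrained $2\times2$ games. For Extra-MWU, the experiments of Feng et al. (2024, Section 6) suggest that play settles on a cycle with the period of the game.

The convergence theorem of Feng et al. (2024) has an unusual feature: its hypothesis concerns only the *set* of payoff matrices, and not their order or durations. One might expect a similar guarantee for other sets of games, such as those with nearly equal equilibria. This leads to the following question.

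*For which sets of zero-sum games does Extra-MWU remain predictable under every periodic order of play?*

**Our contribution.** Suppose that some convex combination of the games has a unique equilibrium, and that it is fully mixed. Then the answer is: exactly the sets with a common equilibrium. For every other set we prove two results.

- For all small step sizes, some periodic order makes Extra-MWU chaotic, with cycles of every multiple of the game's period. The same order makes optimistic MWU (OMWU) chaotic. See Theorem 3.1.
- A single order of play can send almost any finite list of initial profiles arbitrarily close to any list of targets. See Theorem 3.2.

Without constraints, extra-gradient always converges to a unique cycle (Proposition 5.1). So the constrained and unconstrained settings behave alike precisely when there is a common equilibrium.

**Technical Comparison.** The closest chaos result is that of Pireddu (2021), who applies linked twist maps to two planar evolutionary models with a periodically displaced center. That argument relies on annuli of closed orbits in the plane. For fixed games, Cheung and Piliouras (2019) derive Lyapunov chaos of plain MWU from volume expansion, and Andrade et al. (2021) construct games that imitate prescribed dynamics. In our setting the games are given, and Extra-MWU may solve each of them separately.

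The closest control result is that of Zhang et al. (2026). They steer continuous-time learners using a periodic drift and a Lie bracket condition, which they verify for a particular triple of $2\times2$ zero-sum games. Raju and Krishnaprasad (2020) also give sufficient bracket conditions for replicator systems. Agrachev and Sarychev (2019) show that generic smooth vector fields can control finite ensembles.

Our main task is to establish such bracket conditions for *every* admissible pair of games. We do this by expanding the dynamics at the complex poles of the softmax map and applying Cartan's classification. Combining a degeneration with that classification is a strategy from differential Galois theory (Casale, 2008).

**Organization.** Section 2 gives the background, Section 3 states the results, and Section 4 reduces them to four propositions. Section 5 treats the unconstrained case. The propositions are proved in the appendices.

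## 2 Preliminaries

### 2.1 Game theory

An $n\times n$ matrix $C$, with $n\ge2$, defines the game $\max_{x\in\Delta_n}\min_{y\in\Delta_n}x^\top Cy$. We call a game *regular* if it has exactly one equilibrium and this equilibrium is fully mixed. If $A$ is regular with equilibrium $(x^*,y^*)$, then

$$\{\nu: A\nu\in\mathbb R\mathbf 1\}=\mathbb Ry^*,\qquad \{\mu:A^\top\mu\in\mathbb R\mathbf 1\}=\mathbb Rx^*. \tag{1}$$

Indeed, a nonzero solution with coordinate sum zero would perturb $(x^*,y^*)$ into a second equilibrium. Conversely, (1) with positive $x^*,y^*$ implies regularity, because equilibria of zero-sum games are interchangeable. Hence regularity is an open condition. The identities (1) also hold over $\mathbb C$.

**Definition 2.1.** A *menu* is a finite set $\mathcal M$ of $n\times n$ matrices whose convex hull contains a regular game. A *schedule* is a periodic sequence $(A_t)$ whose set of values is $\mathcal M$. We write $\mathcal T$ for its period.

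A *pattern* is a list $(C_1,\tau_1),\dots,(C_r,\tau_r)$ with $\{C_1,\dots,C_r\}=\mathcal M$ and $\tau_i\ge0$. At step size $\eta$, it defines the schedule that plays each $C_i$ in turn for $\lfloor\tau_i/\eta\rfloor+1$ rounds.

### 2.2 Learning dynamics in games

We identify fully mixed profiles $(x,y)$ with points $z=(u,v)$ of $V=(\mathbb R^n/\mathbb R\mathbf 1)^2$, through $x_i\propto e^{u_i}$ and $y_j\propto e^{v_j}$. Put $m=\dim V=2n-2$ and

$$F_C(z)=(Cy,\,-C^\top x).$$

In these coordinates the two algorithms are

$$z^{t+1}=z^t+\eta F_{A_t}\big(z^t+\eta F_{A_t}(z^t)\big),\tag{Extra-MWU}$$

$$z^{t+1}=z^t+2\eta F_{A_t}(z^t)-\eta F_{A_{t-1}}(z^{t-1}).\tag{OMWU}$$

Their states are $z^t$ and $(z^t,z^t-z^{t-1})$, respectively. The *period map* advances the state by $\mathcal T$ rounds.

The flow $\phi_C^\tau$ of $F_C$ is replicator dynamics. It preserves volume on $V$. For regular $C$, it also conserves the KL-divergence from the equilibrium, which has compact sublevel sets in $V$ (Mertikopoulos et al., 2018).

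### 2.3 Results from dynamical systems

**Definition 2.2.** A *horseshoe* of a map $\Pi$ is a continuous map $h$ from $\{0,1\}^{\mathbb Z}$ to the state space such that $\Pi\circ h=h\circ\mathrm{shift}$, and $h(\sigma)\neq h(\sigma')$ whenever $\sigma_0\ne\sigma_0'$.

The image of $h$ is a compact invariant set that factors onto the one-sided full shift. It therefore has topological entropy at least $\log2$, periodic points of every minimal period, and uncountably many orbits that approach no periodic orbit.

We use two classical results. For the first, see Agrachev and Sachkov (2004, Chapters 5 and 8).

**Proposition 2.3.** Let two complete analytic vector fields on a manifold generate the Lie algebra $\mathfrak l$.

1. (Nagano.) Each orbit under the forward and backward flows is an immersed submanifold. Its tangent spaces are the values of $\mathfrak l$.
2. (Krener.) The set reachable from a point by forward flows has nonempty interior in the orbit of that point.
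3. (Lobry.) Suppose that the manifold is connected, $\mathfrak l$ spans every tangent space, and each flow has a dense set of recurrent points. Then every point is reachable from every other by forward flows.

**Proposition 2.4** (Cartan; see Guillemin et al., 1967). Let $\mathfrak h\subset\mathfrak{gl}(m,\mathbb C)$ be an irreducible Lie algebra. Suppose that for every $k\geq1$ there is a nonzero homogeneous polynomial vector field of degree $k$ whose Jacobian lies in $\mathfrak h$ at every point. Then $\mathfrak h$ is $\mathfrak{gl}$, $\mathfrak{sl}$, $\mathfrak{sp}$ or $\mathfrak{sp}\oplus\mathbb CI$.

## 3 Main Results

**Theorem 3.1.** Let $\mathcal M$ be a menu.

1. If its games have a common equilibrium, then Extra-MWU converges to it under every schedule, from every fully mixed profile, whenever $\eta\max_{C\in\mathcal M}\|C\|<1$.
2. Otherwise, for every nonempty open set $U$ of fully mixed profiles, there are a pattern and $\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0)$, the period maps of both Extra-MWU and OMWU have horseshoes whose profiles lie in $U$.

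Part 1 is Theorem 3.2 of Feng et al. (2024). It applies because a common equilibrium is an equilibrium of the regular convex combination, and is therefore unique and fully mixed. Our contribution is part 2.

For example, part 2 applies to Matching Pennies together with a copy in which one entry is changed by $10^{-9}$. It also applies to the three matrices in Section 6 of Feng et al. (2024): one is rock-paper-scissors, and another has unequal row sums. So the convergence to a $\mathcal T$-cycle suggested there fails for other schedules of those same matrices.

The schedules in part 2 have period $\Theta(1/\eta)$, and their number of switches per period is independent of $\eta$. The entropy per round is thus $\Omega(\eta)$. This order is optimal for Extra-MWU, since each round is a $(1+O(\eta))$-Lipschitz map of $\Delta_n\times\Delta_n$.

**Theorem 3.2.** Let $\mathcal M$ be a menu without a common equilibrium, and let $N\ge1$. There is an open set $\Omega_N\subset V^N$ of full measure with the following property. Take any $(z_1,\dots,z_N)\in\Omega_N$, any targets $p_1,\dots,p_N\in\Delta_n\times\Delta_n$, and any $\delta>0$. Then there is one pattern such that, for all sufficiently small $\eta$ and every $i$, either algorithm started at $z_i$ is within $\delta$ of $p_i$ after one period.

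The exceptional null set cannot be removed, even for $N=1$. If exchanging strategies 1 and 2 of both players preserves every game, then $\{x_1=x_2,\ y_1=y_2\}$ is invariant.

## 4 Outline of the Proof

Assume that $\mathcal M$ has no common equilibrium. Let $A$ be a regular game in its convex hull, with equilibrium $(x^*,y^*)$. Some $C\in\mathcal M$ does not have this equilibrium. After exchanging the players if necessary, $Cy^*\notin\mathbb R\mathbf 1$. For small $\delta>0$, the game $B=(1-\delta)A+\delta C$ is regular and satisfies

$$By^*\notin\mathbb R\mathbf 1.\tag{2}$$

Fix $A$ and $B$. A *word* is a finite composition of maps $\phi_A^\tau,\phi_B^\tau$ with $\tau\ge0$.

Let $\mathfrak g$ be the real Lie algebra generated by $F_A,F_B$. Its elements are divergence-free, and their coefficients are polynomials in $(x,y)$. For $q\in V$, let $\mathfrak g_q^k$ be the space of degree-$k$ Taylor terms at $q$ of those fields in $\mathfrak g$ whose lower terms vanish. Then $\mathfrak h_q:=\mathfrak g_q^1$ is a Lie algebra of matrices.

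The first proposition says that, locally, the two games preserve nothing except volume and possibly a symplectic form.

**Proposition 4.1.** Outside the zero set of some nonzero polynomial in $(x,y)$, the dimension of $\mathfrak h_q$ is constant and one of the following holds.

- For every $k\ge0$, $\mathfrak g_q^k$ consists of all homogeneous divergence-free fields of degree $k$.
- There is a linear symplectic form on $V$ such that, for every $k\ge0$, $\mathfrak g_q^k$ consists of all homogeneous Hamiltonian fields of degree $k$.

We call these points $q$ *good*. The connected group $G_q$ with Lie algebra $\mathfrak h_q$ is $SL(V)$ or a symplectic group. Define

$$\Omega_N=\{(z_1,\dots,z_N):\ E\mapsto(E(z_1),\dots,E(z_N))\text{ maps }\mathfrak g\text{ onto }V^N\}.$$

Next we rule out invariant hypersurfaces, and use recurrence to compensate for the lack of negative times.

**Proposition 4.2.** The set $\Omega_N$ is open, connected and of full measure. Any tuple in $\Omega_N$ is mapped to any other by some word.

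To obtain chaos, we find one word with a saddle point. A second word makes the unstable manifold of this saddle cross its stable manifold twice.

**Proposition 4.3.** For every nonempty open $U\subset V$, there are a word $\Phi$ and $\delta>0$ such that:

- every map within $C^1$-distance $\delta$ of $\Phi$ has a horseshoe in $U$;
- every map of $V\times V$ within $C^1$-distance $\delta$ of $(z,w)\mapsto(\Phi(z),0)$ has a horseshoe in $U\times V$.

Finally, we return to discrete time.

**Proposition 4.4.** For every word $\Phi$ and $\delta>0$, there is a pattern such that, for all sufficiently small $\eta$, the period maps of Extra-MWU and OMWU are within $C^1$-distance $\delta$ of $\Phi$ and of $(z,w)\mapsto(\Phi(z),0)$, respectively.

*Proof of Theorem 3.1(2).* Combine Propositions 4.3 and 4.4. ∎

*Proof of Theorem 3.2.* Approximate the targets by a tuple in the dense set $\Omega_N$, and apply Propositions 4.2 and 4.4. ∎

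## 5 Games without constraints

For comparison, drop the nonnegativity constraints and run Euclidean extra-gradient on the affine space $\{\sum_i x_i=\sum_j y_j=1\}$. A standard norm computation gives the opposite conclusion.

**Proposition 5.1.** For every menu and schedule, if $\eta\max_{C\in\mathcal M}\|C\|<1$, then all trajectories of this method converge to one $\mathcal T$-periodic orbit.

*Proof.* A round is an affine map with linear part $I+\eta J_C+\eta^2J_C^2$. Here $J_C$ is the skew-symmetric operator that $(x,y)\mapsto(Cy,-C^\top x)$ induces on $\mathbf 1^\perp\times\mathbf 1^\perp$ by orthogonal projection. We have

$$\|(I+\eta J_C+\eta^2J_C^2)w\|^2=\|w\|^2-\eta^2\|J_Cw\|^2+\eta^4\|J_C^2w\|^2 .$$

So $w$ is fixed if $J_Cw=0$, and is strictly shortened otherwise. A vector that keeps its length over a period is killed by every $J_C$, hence by $J_A$ for a regular convex combination $A$. By (1), it is zero. The period map is therefore a strict contraction. ∎

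## 6 Conclusion

For every menu, a common equilibrium is necessary as well as sufficient for Extra-MWU with small steps to be predictable under all schedules. Without one, extra-gradient and optimism are chaotic under the same schedules and can be steered by the same schedules.

We do not claim that the horseshoes attract a set of positive measure, and our proof gives no explicit bound on the pattern length or on $\eta_0$. It remains open whether every such menu admits a chaotic attractor, and how fast the period must grow as the equilibria approach each other.

## Appendix A. Proof of Proposition 4.1

### A.1 The poles of the softmax map

We work with $(u,v)\in\mathbb C^{2n}$. The dot product is bilinear, and $\odot$ is the entrywise product. Put

$$X_i=e^{u_i},\quad Y_j=e^{v_j},\quad Z=\sum_iX_i,\quad W=\sum_jY_j,\quad \epsilon=ZW,$$

$$\alpha=-A^\top X,\quad\beta=-B^\top X,\quad a=\alpha\cdot Y,\quad b=\beta\cdot Y .$$

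Multiplying the two fields by $\epsilon$ clears their denominators:

$$\hat F_A=(ZAY,\ W\alpha),\qquad \hat F_B=(ZBY,\ W\beta).$$

We have $\hat F_AZ=-aZ$ and $\hat F_AW=aW$, and likewise for $B$. Thus both fields conserve $\epsilon$. Direct differentiation gives

$$[\hat F_A,\hat F_B]=a\hat F_B-b\hat F_A+\epsilon R,\tag{3}$$

where $R=(R_u,R_v)$ is given by

$$\begin{aligned}R_u&=\tfrac2W\,(b\,AY-a\,BY)+B(Y\odot\alpha)-A(Y\odot\beta),\\ R_v&=A^\top(X\odot BY)-B^\top(X\odot AY).\end{aligned}\tag{4}$$

Where $W\ne0$, the field $R$ is holomorphic. It is tangent to all level sets of $\epsilon$ there, by (3) and continuity.

These three fields descend to $\mathcal N=\mathbb C^{2n}/\mathbb C(\mathbf 1,-\mathbf 1)$, whose points we represent with $u_n=0$. Each nonzero level set of $\epsilon$ in $\mathcal N$ projects locally biholomorphically to $V\otimes\mathbb C$, and the projection sends $\hat F_C$ to $\epsilon F_C$.

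On $\{Z=0\}$ the fields simplify to

$$\hat F_A=W\partial_s,\qquad\hat F_B=W\partial_t,\qquad\text{where }\ \partial_s=(0,\alpha),\quad \partial_t=(0,\beta).$$

The fields $\partial_s,\partial_t$ commute. Along their integral surfaces, which we call *leaves*, $X$ is constant and $Y_j=Y_j(0)e^{s\alpha_j+t\beta_j}$.

A generic point of $\{Z=0\}$ has four properties.

- **(G1)** The vectors $\alpha,\beta$ are independent. Indeed, $\alpha\ne0$ and $\alpha\cdot y^*=0$ by (1), while $\beta\cdot y^*\not\equiv0$ by (2).
- **(G2)** The sums $\alpha_j+\alpha_k$, for $j\le k$, are distinct. Indeed, by (1), $X\mapsto\alpha$ induces an isomorphism $\mathbf 1^\perp\to\mathbb C^n/\mathbb C\mathbf 1$.
- **(G3)** Either $\alpha,\beta,\mathbf 1$ are independent, or $B=cA+r\mathbf 1^\top+\mathbf 1r'^\top$ for a scalar $c$ and vectors $r,r'$. Indeed, if $\beta$ is a multiple of $\alpha$ modulo $\mathbf 1$ for all $X\in\mathbf 1^\perp$, then the multiple is constant, because an operator with every vector an eigenvector is scalar.
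- **(G4)** No nonempty subsum of $Y_1,\dots,Y_n$ vanishes.

**Lemma A.1.** The algebra $\mathfrak g$ is infinite-dimensional.

*Proof.* Let $E_k=(\operatorname{ad}F_A)^kF_B$. Its unique lift to $\mathcal N$ tangent to the levels of $\epsilon$ is $\epsilon^{-k-1}(\operatorname{ad}\hat F_A)^k\hat F_B$. On $\{Z=0\}$, the $\partial_t$-coefficient of $(\operatorname{ad}\hat F_A)^k\hat F_B$ is $(W\partial_s)^kW$. This polynomial in $Y$ contains the terms $k!\,\alpha_j^kY_j^{k+1}$, so it is nonzero. The lifts therefore have poles of distinct orders, and the $E_k$ are independent. ∎

### A.2 There is no invariant distribution

Let $K$ be an algebraic closure of the field of complex rational functions of the profile $(x,y)$. The coordinate derivations of $V$ extend uniquely to $K$, so $\mathcal V=K\otimes V$ is a Lie algebra of vector fields. Call a $K$-subspace $\mathcal D\subset\mathcal V$ *invariant* if $[F_A,\mathcal D]\subset\mathcal D$ and $[F_B,\mathcal D]\subset\mathcal D$.

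**Lemma A.2.** The only invariant subspaces are $0$ and $\mathcal V$.

*Proof.* Suppose that $\mathcal D$ is invariant, nonzero and proper. Lift it to the level sets of $\epsilon$ in $\mathcal N$. Near a generic point of $\{Z=0\}$, choose coordinates $(\epsilon,\zeta)$.

By Puiseux expansion, the Plücker coordinates of a branch of the lift are convergent Laurent series in $\theta=\epsilon^{1/d}$, for some integer $d\ge1$, with coefficients holomorphic in $\zeta$. Divide by the lowest power of $\theta$, and move the base point slightly so that a leading coefficient is nonzero. We obtain a holomorphic family of distributions $\mathcal D_\theta$ on the $\zeta$-domain, all of the same rank, including at $\theta=0$. By continuity, $\mathcal D_0$ is invariant under $W\partial_s$ and $W\partial_t$.

Choose the coordinates so that $\zeta=(s,t,\chi)$ on $\{Z=0\}$, and let $\mathcal P=\operatorname{span}(\partial_s,\partial_t)$. Moving the base point again, we may assume that (G1)–(G4) hold and that the invariant distribution $\mathcal D_0\cap\mathcal P$ has constant rank. Subscripts $s,t$ denote derivatives.

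**Step 1: this rank is not one.** Otherwise, after exchanging $s$ and $t$ if necessary, the intersection is spanned by $L=\partial_t+c\,\partial_s$ for a function $c$. The brackets

$$[W\partial_s,L]=(Wc_s-LW)\partial_s,\qquad [W\partial_t,L]=Wc_t\partial_s-(LW)\partial_t$$

must be multiples of $L$. This gives $LW=Wc_s$ and $Lc=0$. Differentiating the second identity in $s$ gives $L(c_s)=-c_s^2$. Hence $L^2W=0$.

Put $\gamma=\beta+c\alpha$, which is nonzero by (G1). Since $L\gamma=0$ and $LY_j=\gamma_jY_j$, we get

$$\sum_j\gamma_j^kY_j=L^kW=0\qquad\text{for all }k\ge2.$$

By Vandermonde's determinant, the $Y_j$ that share any given nonzero value of $\gamma_j$ sum to zero. This contradicts (G4).

**Step 2: this rank is not zero.** Suppose it is. The distribution $\mathcal D_0+\mathcal P$ is invariant under $\partial_s$ and $\partial_t$, so its projection to the $\chi$-directions is independent of $(s,t)$. Hence $\mathcal D_0$ has a nonzero section

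$$w=c(\chi)\cdot\partial_\chi+f\partial_s+g\partial_t .$$

Both $[W\partial_s,w]$ and $[W\partial_t,w]$ lie in $\mathcal D_0\cap\mathcal P=0$. Therefore

$$f_t=g_s=0,\qquad f_s=g_t=(wW)/W=:\rho .$$

Equality of mixed derivatives shows that $\rho$ is constant on leaves.

Write $w=(w_u,w_v)$ in the original coordinates. The identity $[\partial_s,w]=\rho\,\partial_s$ reads

$$\partial_sw_u=0,\qquad \partial_sw_v=-A^\top\big(X\odot(w_u+\rho\mathbf 1)\big).$$

Thus $w_v$ is affine in $s$. We also have $\sum_jY_j(w_{v,j}-\rho)=wW-\rho W=0$. Exponentials with distinct exponents are independent over polynomials, so (G2) gives $w_v=\rho\mathbf 1$.

It follows that $A^\top$ kills $X\odot(w_u+\rho\mathbf 1)$. This vector has sum zero, since $w$ is tangent to $\{Z=0\}$, and so it vanishes by (1). Hence $w=\rho(-\mathbf 1,\mathbf 1)$, which is zero in $\mathcal N$. This is a contradiction.

**Step 3: the next-order equation.** We now know that $\mathcal P\subset\mathcal D_0$. Thus $\mathcal D_0$ is invariant under $\partial_s,\partial_t$, and its annihilator has a frame with coefficients independent of $(s,t)$. Extend this to a holomorphic frame $\lambda$ of the annihilator of $\mathcal D_\theta$, written as a column of one-forms.

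For $C\in\{A,B\}$, invariance gives $\mathcal L_{\hat F_C}\lambda=\Theta_C\lambda$ for a holomorphic matrix $\Theta_C$. By our choice of frame, $\Theta_C=0$ at $\theta=0$. For $C,C'\in\{A,B\}$ we have

$$\lambda([\hat F_C,\hat F_{C'}])=\hat F_C\big(\lambda(\hat F_{C'})\big)-\Theta_C\,\lambda(\hat F_{C'}).\tag{5}$$

Let $k\le d$ be maximal such that $\theta^k$ divides both $\lambda(\hat F_A)$ and $\lambda(\hat F_B)$. Then

$$\big(\theta^{-k}\lambda(\hat F_A),\ \theta^{-k}\lambda(\hat F_B),\ \theta^{d-k}\lambda\big)\big|_{\theta=0}$$

has a row $(f,g,\omega)$ that is not identically zero. Divide (5) by $\theta^k$, set $\theta=0$, and use (3). We obtain

$$f_s=g_t=0,\qquad g_s=-f_t=:\rho,\qquad \rho W=ag-bf+\omega(R).\tag{6}$$

Fix a leaf. On it, $\rho$ is constant and $f,g$ are affine in $(s,t)$.

Write $\omega=\mu\cdot du+\nu\cdot dv$, where $\sum_i\mu_i=\sum_j\nu_j$ and $\mu$ is determined modulo $X$. Since $\omega$ annihilates $\mathcal P$, we have $\nu\cdot\alpha=\nu\cdot\beta=0$. Moreover, $\omega$ is invariant under $(u,v)\mapsto(u,v+s\alpha+t\beta)$. So $\nu$ is constant on the leaf, and we may take

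$$\mu=\mu_0+X\odot(sA+tB)\nu.\tag{7}$$

Multiply the last equation in (6) by $W$. By (4), it says that a quadratic form in $Y$, with coefficients affine in $(s,t)$, vanishes along the leaf. By (G2), all its coefficients vanish. *Thus that equation holds with $Y,s,t$ regarded as independent variables.*

**Step 4: solving the equation.** We claim that

$$A^\top\mu\in\operatorname{span}(\alpha,\mathbf 1)\qquad\text{for all }s,t.\tag{8}$$

Suppose first that $\alpha,\beta,\mathbf 1$ are independent. Restricting the quadratic identity to the hyperplane $W=0$ gives $b\,\mu^\top AY=a\,\mu^\top BY$. The linear forms $a,b$ are independent on that hyperplane. Hence $a$ divides $\mu^\top AY$ there, which is (8).

Otherwise, (G3) gives $B=cA+B'$ with $B'=r\mathbf 1^\top+\mathbf 1r'^\top$. Then $\beta=c\alpha+\kappa\mathbf 1$, where $\kappa=-r\cdot X$ is nonzero by (G1). Consequently $\sum_j\nu_j=\sum_i\mu_i=0$. Since $R$ is bilinear and antisymmetric in $(A,B)$, we may replace $B$ by $B'$ in (4). This yields

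$$\omega(R)=\kappa\,\mu^\top AY+(r'\cdot\nu-r\cdot\mu)\,a+\big((A\nu)\cdot(X\odot r)\big)W .$$

Substituting this and $b=ca+\kappa W$ into (6) proves (8) again.

By (1) and (8), $\mu\in\operatorname{span}(X,x^*)$ for all $s,t$. By (7), the vectors $X\odot A\nu$ and $X\odot B\nu$ also lie in this span. Their sums are $-\nu\cdot\alpha=0$ and $-\nu\cdot\beta=0$, so they are multiples of $X$. That is, $A\nu$ and $B\nu$ both lie in $\mathbb C\mathbf 1$.

Now (1) and (2) force $\nu=0$. Then $\sum_i\mu_i=0$, so $\mu\in\mathbb CX$ and $\omega=0$. Equation (6) becomes $\rho\mathbf 1=g\alpha-f\beta$. Differentiating in $s$ gives $\rho=0$, and then (G1) gives $f=g=0$. The leaf was arbitrary, so this contradicts the choice of $(f,g,\omega)$. ∎

### A.3 Identifying the Lie algebra

**Transitivity.** The $K$-span of $\mathfrak g$ is invariant and nonzero, so it equals $\mathcal V$.

**The isotropy algebra.** Let $\mathfrak h$ be the space of matrices $\sum_if_i\,DE_i$, where $f_i\in K$, $E_i\in\mathfrak g$ and $\sum_if_iE_i=0$. Such a matrix acts on $\mathcal V$ as $-\sum_if_i\operatorname{ad}E_i$.

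For $F\in\{F_A,F_B\}$ and a matrix $M$ over $K$, put $\partial M=[\operatorname{ad}F,M]=F(M)-[DF,M]$. This is a derivation, and $\operatorname{tr}\partial M=F(\operatorname{tr}M)$. It preserves $\mathfrak h$, because

$$\Big[\operatorname{ad}F,\sum_if_i\operatorname{ad}E_i\Big]=\sum_i(Ff_i)\operatorname{ad}E_i+\sum_if_i\operatorname{ad}[F,E_i]$$

and $\sum_i(Ff_i)E_i+\sum_if_i[F,E_i]=[F,\sum_if_iE_i]=0$. Hence $\partial$ preserves the unital associative $K$-algebra $\mathcal E$ generated by $\mathfrak h$.

In characteristic zero, the radical of $\mathcal E$ is the kernel of the form $\operatorname{tr}(MM')$ on $\mathcal E$. It is therefore preserved by $\partial$. Thus $(\operatorname{rad}\mathcal E)\mathcal V$ is invariant, and it is proper because the radical is nilpotent. By Lemma A.2, $\mathcal E$ is semisimple.

A central idempotent $e$ of $\mathcal E$ satisfies $\partial e=2e\,\partial e$, which forces $\partial e=0$. So $e\mathcal V$ is invariant, and $e$ is $0$ or $1$. Hence $\mathcal E$ is simple. For some $K$-space $\mathcal U$ and some $r\geq 1$,

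$$\mathcal V\cong\mathcal U\otimes K^r,\qquad \mathcal E=\operatorname{End}(\mathcal U)\otimes1.\tag{9}$$

**Specialization.** Choose elements of $\mathfrak g$ whose 1-jets form a basis of the $K$-span of all 1-jets of $\mathfrak g$, and whose first $m$ members form a basis of $\mathcal V$. Both independence statements remain true at every $q$ outside the zero set of a nonzero polynomial. At such $q$ we have $\mathfrak g_q^0=V$, and $\mathfrak h_q\otimes\mathbb C$ is the value of $\mathfrak h$.

The isomorphism (9), and the expressions of its matrix units as polynomials in a basis of $\mathfrak h$, involve finitely many algebraic functions. After we enlarge the excluded zero set, (9) also holds for the associative algebra generated by $\mathfrak h_q\otimes\mathbb C$. Fix such a point $q$.

**Irreducibility.** We have $[\mathfrak g_q^j,\mathfrak g_q^k]\subset\mathfrak g_q^{j+k-1}$. In particular, partial derivatives map $\mathfrak g_q^k$ into $\mathfrak g_q^{k-1}$. By Lemma A.1 and analyticity, infinitely many $\mathfrak g_q^k$ are nonzero, so all are nonzero. It also follows that their Jacobians take values in $\mathfrak h_q$.

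A nonzero element of $\mathfrak g_q^2$ gives a nonzero symmetric bilinear map $S$ with every $S(w,\cdot)$ in $\mathfrak h_q\otimes\mathbb C$. Suppose that $r\ge2$. If $w,w'$ lie in different summands of (9), then $S(w,w')$ lies in both, so it is zero. Since $S(w,\cdot)$ acts identically on all summands, it vanishes. This gives $S=0$, a contradiction. Thus $r=1$, and $\mathfrak h_q\otimes\mathbb C$ is irreducible.

**Classification.** The matrices in $\mathfrak h_q$ have trace zero, so Proposition 2.4 gives $\mathfrak h_q\otimes\mathbb C=\mathfrak{sl}$ or $\mathfrak{sp}$. In the second case, the invariant form is unique up to scale and can be chosen real.

Each $\mathfrak g_q^k$ is now a nonzero $\mathfrak h_q$-submodule of the homogeneous divergence-free, respectively Hamiltonian, fields of degree $k$. These are standard irreducible modules: the kernel of the contraction $S^kV^*\otimes V\to S^{k-1}V^*$ for $\mathfrak{sl}$, and $S^{k+1}V^*$ for $\mathfrak{sp}$. So $\mathfrak g_q^k$ is the whole module. ∎

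## Appendix B. Proof of Proposition 4.2

Write $J_z=\{(E(z),DE(z)):E\in\mathfrak g\}$. At a good point, $\dim J_z=m+\dim\mathfrak h_z$.

**Lemma B.1.** Let $q$ be good, let $\zeta_1,\dots,\zeta_N\in V$ be distinct, and put $z_i=q+\delta\zeta_i$. For all small $\delta>0$, the map $\mathfrak g\to\prod_iJ_{z_i}$ is onto. The threshold for $\delta$ is uniform on compact sets of tuples of distinct points.

*Proof.* Apply Hermite interpolation to a Hamiltonian or, in the divergence-free case, to a skew matrix $(\psi_{ij})$ defining the field $(\sum_j\partial_j\psi_{ij})_i$. This shows that polynomial fields of the type in Proposition 4.1 can take arbitrary values, and arbitrary Jacobians in $\mathfrak h_q$, at the points $\zeta_i$.

Each homogeneous field of that type and of degree $k$ is a locally $C^1$ limit of $\delta^{-k}E(q+\delta\,\cdot)$ for some $E\in\mathfrak g$. By lower semicontinuity of rank, our map has rank at least $N(m+\dim\mathfrak h_q)$ for small $\delta$, locally uniformly in the tuple. The points $z_i$ are then good, so this is the dimension of the target. ∎

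**Lemma B.2.** Let $f(x,y)$ be an irreducible polynomial that vanishes at some fully mixed profile. Then $F_A$ and $F_B$ are not both tangent to its complex zero set.

*Proof.* Suppose they are, and use the notation of Section A.1. Homogenize $f$ to an irreducible bihomogeneous polynomial $f(X,Y)$ that is not divisible by $Z$. Tangency and a comparison of degrees give $\hat F_Cf=K_Cf$, where $K_C$ is bilinear in $(X,Y)$, for $C\in\{A,B\}$.

Modulo $Z$, write $f=W^kf_1$ with $W\nmid f_1$. Then $W\partial_sf_1=(K_A-ka)f_1$. So $W$ divides $K_A-ka$ modulo $Z$, and $\partial_sf_1=c(X)f_1$ for a linear form $c$. A monomial $Y^e$ is an eigenfunction of $\partial_s$ with eigenvalue $e\cdot\alpha$. By (1), distinct monomials of equal degree have distinct eigenvalues as functions of $X$. Therefore $f_1=\varphi(X)Y^e$ for a single exponent $e$ and a homogeneous polynomial $\varphi$.

Put $g=f/(W^kY^e)$. It has degree zero in $Y$ and equals $\varphi(X)$ on $\{Z=0\}$. The function $\hat F_C\log g$ is bilinear and vanishes on $\{Z=0\}$. Hence

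$$\hat F_C\log g=Z\,(\ell_C\cdot Y)$$

for a constant vector $\ell_C$. Applying (3) to $\log g$ and dividing by $\epsilon$ gives

$$R\log g=\tfrac2W\big(b\,\ell_A\cdot Y-a\,\ell_B\cdot Y\big)+\ell_B\cdot(Y\odot\alpha)-\ell_A\cdot(Y\odot\beta).$$

Fix one $X$ satisfying $Z=0$, $\varphi(X)\ne0$ and (G1). Let $\mu=\nabla_u\log\varphi$ at this $X$. Since $R$ is tangent to $\{Z=0\}$, the left side equals $\mu\cdot R_u$. Put $w=A^\top\mu-\ell_A$ and $w'=B^\top\mu-\ell_B$. Comparison with (4) gives

$$2\big(b\,w\cdot Y-a\,w'\cdot Y\big)=W\sum_j(\beta_jw_j-\alpha_jw_j')Y_j\qquad\text{for all }Y.$$

The coefficient of $Y_j^2$ shows that $\beta_jw_j=\alpha_jw'_j$, so both sides vanish. By (G1), $(w,w')=\kappa(\alpha,\beta)$ for a scalar $\kappa$. The constant vector $\mu'=\mu+\kappa X$ therefore satisfies $\ell_A=A^\top\mu'$ and $\ell_B=B^\top\mu'$.

It follows that $I=g\,e^{-\mu'\cdot u}$ is a first integral of both fields. By Euler's identity, $\sum_i\mu_i'=\sum_i\mu_i=\deg\varphi$, so $I$ descends to a complex-valued function on $V$. It is annihilated by $\mathfrak g$, so its differential vanishes at every good point, and $I$ is constant. But $I$ vanishes exactly where $f$ does. This is a contradiction. ∎

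*Proof of Proposition 4.2.* The complement $S$ of $\Omega_N$ is the common zero set of certain minors, which are polynomials in the $N$ profiles. It is a proper subset by Lemma B.1, so it is closed and null. By Proposition 2.3(1), it is a union of orbits.

Suppose that $S$ has codimension one. Then a relatively open piece of $S$ is a smooth hypersurface, Zariski dense in the complex zero set of an irreducible polynomial $f$. The diagonal action of $\mathfrak g$ is tangent to this piece. By Lemma B.2, $f$ involves at least two of the profiles, say $z_1$ and another.

Thus $f$ divides no nonzero polynomial in the first profile alone, and it divides none of its own nonzero partial derivatives. So we can choose a point $(z_1,\dots,z_N)$ of the piece at which $z_1$ is good and $\partial_{z_1}f\ne0$.

The fields of $\mathfrak g$ that vanish at $z_2,\dots,z_N$ form a subspace of finite codimension. For large $k$, their leading terms at $z_1$ therefore fill $\mathfrak g_{z_1}^k$. These fields are tangent to $\{f(\cdot,z_2,\dots,z_N)=0\}$, so their leading terms are tangent to its tangent hyperplane $H$.

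Now take $w\notin H$. By Proposition 4.1, $\mathfrak g_{z_1}^k$ contains a field $\zeta\mapsto\ell(\zeta)^kw$, where $\ell$ is a nonzero linear form with $\ell(w)=0$. In the Hamiltonian case, $\ell$ is the symplectic pairing with $w$. Since $\ell$ does not vanish identically on $H$, this field is not tangent to $H$. This is a contradiction.

Hence the algebraic set $S$ has codimension at least two, and $\Omega_N$ is connected. Each of the two diagonal flows preserves volume on $V^N$ and an exhausting family of compact sets. By Poincaré's theorem, its recurrent points are dense. Proposition 2.3(3), applied on $\Omega_N$, completes the proof. ∎

## Appendix C. Proofs of Propositions 4.3 and 4.4

### C.1 Controlling derivatives

**Lemma C.1.** Let $z_1,\dots,z_N$ be good points such that $\mathfrak g\to\prod_iJ_{z_i}$ is onto, and let $(z_1',\dots,z_N')\in\Omega_N$. There are invertible matrices $L_i$ such that, for all $g_i\in G_{z_i}$ near the identity, some word $\Phi$ satisfies

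$$\Phi(z_i)=z_i',\qquad D\Phi(z_i)=L_ig_i\qquad\text{for every }i.$$

*Proof.* Lift the fields to $(V\times GL(V))^N$ by $\dot z=F(z)$, $\dot M=DF(z)M$. Let $O$ be the orbit of $(z_i,I)_i$.

The fields of $\mathfrak g$ that vanish at all the $z_i$ realize every tuple of Jacobians in $\prod_i\mathfrak h_{z_i}$. Their lifted flows preserve $O$, so $O$ contains $(z_i,g_i)_i$ for all $g_i\in G_{z_i}$. Right multiplication commutes with the lifted flows. Hence $\prod_iG_{z_i}$ acts smoothly on $O$ by right multiplication.

By Proposition 2.3(2), the forward reachable set has an interior point $(\tilde z_i,M_i)_i$ in $O$. It then contains $(\tilde z_i,M_ig_i)_i$ for all $g_i$ near the identity. Since $(\tilde z_i)_i\in\Omega_N$, Proposition 4.2 gives one word taking $(\tilde z_i)_i$ to $(z_i')_i$. Compose with that word. ∎

**Lemma C.2.** Every good point $q$ is a hyperbolic fixed point of some word.

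*Proof.* Apply Lemma C.1 with $N=1$ and $z_1=z_1'=q$, and write $L=L_1$. By Proposition 2.3(1), the vertical tangent space of $O$ at $(q,L)$ is $\mathfrak h_qL$. It contains $L\mathfrak h_q$, so $L$ normalizes $\mathfrak h_q$. Also $\det L=1$. In the symplectic case, $L$ therefore preserves the form up to sign. In both cases $L^2\in G_q$.

Let $\Gamma$ be the semigroup of matrices in $G_q$ that are derivatives at $q$ of words fixing $q$. It contains $L^2g$ for all $g$ near the identity, so it has nonempty interior in $G_q$. This interior is closed under products.

Choose $M$ in the interior with simple eigenvalues different from $\pm1$. Each pair of eigenvalues on the unit circle determines an invariant real plane. The group $SL_2(\mathbb R)$ of that plane, extended by the identity on the other eigenspaces, lies in $G_q$.

After a small rotation in each such plane, all eigenvalues of $M$ on the unit circle are roots of unity. Some power of $M$ is then the identity on these planes, and it is still interior to $\Gamma$. Multiply this power by $\operatorname{diag}(e^\delta,e^{-\delta})$ in each plane, with $\delta>0$ small. The result is a hyperbolic element of $\Gamma$. ∎

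### C.2 Proof of Proposition 4.3

Choose a good point $q\in U$ and a word $P$ as in Lemma C.2. Since $\det DP(q)=1$, the stable and unstable manifolds $\mathcal W^s,\mathcal W^u$ of $q$ both have positive dimension.

**Passage near the saddle.** We use the boundary value method of Shilnikov (1967). Take smooth local coordinates $(\xi,\zeta)$ centered at $q$, with $\mathcal W^s=\{\zeta=0\}$ and $\mathcal W^u=\{\xi=0\}$. The relation $P(\xi_j,\zeta_j)=(\xi_{j+1},\zeta_{j+1})$ can be written as

$$\xi_{j+1}=f(\xi_j,\zeta_{j+1}),\qquad\zeta_j=g(\xi_j,\zeta_{j+1}),\qquad f(0,\cdot)=0,\quad g(\cdot,0)=0 .$$

With adapted norms, $f$ and $g$ are $\kappa$-Lipschitz for the maximum norm, with $\kappa<1$, on a small box $\mathcal B\subset U$.

By the contraction principle, any $(\xi_0,\zeta_k)\in\mathcal B$ determines a unique orbit segment of length $k$ in $\mathcal B$. The segment is a $C^1$ and 1-Lipschitz function of these data. It satisfies

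$$|\xi_j|\le\kappa^j|\xi_0|,\qquad \|D\xi_{j+1}\|\le\kappa\|D\xi_j\|+O(|\xi_j|),$$

and the symmetric bounds for $\zeta$. Consequently

$$P^k\big(\xi,g_k(\xi,\zeta)\big)=\big(f_k(\xi,\zeta),\zeta\big),\qquad\|f_k\|_{C^1}+\|g_k\|_{C^1}=O(k\kappa^k).\tag{10}$$

**Two transverse crossings.** Choose $q^u\in\mathcal W^u\setminus\{q\}$ and $q^s\in\mathcal W^s\setminus\{q\}$ in the interior of $\mathcal B$. Take them close enough to $q$ that Lemma B.1 applies to both $(q,q^u)$ and $(q,q^s)$. Lemma C.1 gives words $Q$ with $Q(q)=q$ and $Q(q^u)=q^s$. Their two derivatives range independently over open subsets of cosets of $G_q$ and $G_{q^u}$.

Each of these groups $G$ is transitive on the projective space of $V$. Let $H,H'$ be subspaces with $\dim H+\dim H'=m$. Then $\{g\in G:gH\cap H'\ne0\}$ is the projection of a manifold of dimension $\dim G+(m-2)-(m-1)$, so it is null.

We may therefore choose $Q$ so that $Q(\mathcal W^u)$ meets $\mathcal W^s$ transversally at both $q$ and $q^s$. Equivalently, the equation

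$$Q(0,\zeta)=(\xi,0)\tag{11}$$

has two nondegenerate solutions $c_0,c_1$, whose $\xi$-coordinates differ.

**Symbolic orbits.** Put $\Phi=Q\circ P^k$, and fix $\sigma\in\{0,1\}^{\mathbb Z}$. We seek an orbit of the form $z^i=(\xi^i,g_k(\xi^i,\zeta^i))$, with $(\xi^i,\zeta^{i-1})$ near $c_{\sigma_i}$ for every $i$. By (10), the orbit equations are

$$Q\big(f_k(\xi^{i-1},\zeta^{i-1}),\zeta^{i-1}\big)=\big(\xi^i,g_k(\xi^i,\zeta^i)\big),\qquad i\in\mathbb Z.\tag{12}$$

For large $k$, this system is a uniformly $C^1$-small perturbation of uncoupled copies of (11). Consider its Newton map, with the derivative frozen at that of the uncoupled system at $(c_{\sigma_i})_i$. This map is a contraction of a small ball around $(c_{\sigma_i})_i$ in $\ell^\infty$, with constants independent of $\sigma$. Fix such a $k$, and put $h(\sigma)=z^0$ for the unique solution.

Uniqueness gives $\Phi\circ h=h\circ\mathrm{shift}$. Each coordinate of each iterate of the contraction, started at the center of the ball, depends on finitely many symbols. The iterates converge uniformly, so $h$ is continuous. Finally, $\xi^0$ determines $\sigma_0$. Thus $h$ is a horseshoe in $\mathcal B$.

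**Persistence.** If $\Pi$ is $C^1$-close to $\Phi$, replace $Q$ in (12) by the nearby map $\Pi\circ P^{-k}$. The same contraction argument applies.

If $\Pi$ is $C^1$-close to $(z,w)\mapsto(\Phi(z),0)$, introduce further unknowns $w^i$ and solve $\Pi(z^{i-1},w^{i-1})=(z^i,w^i)$. This is a small perturbation of (12) together with the nondegenerate equations $w^i=0$, so the argument applies again. ∎

### C.3 Proof of Proposition 4.4

The field $F_C$ is linear in $C$, and it is bounded on $V$ together with all its derivatives. Let $C=\sum_i\lambda_iC_i$ be a convex combination of games in $\mathcal M$. The Lie–Trotter formula gives

$$\big(\phi_{C_1}^{\lambda_1\tau/k}\circ\dots\circ\phi_{C_r}^{\lambda_r\tau/k}\big)^k\longrightarrow\phi_C^\tau$$

uniformly in $C^1$. Hence $\Phi$ is within $\delta/2$ of a finite composition $\Psi$ of forward flows of games in $\mathcal M$. Take the corresponding pattern, adding each unused game with duration zero.

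During one period we have $t=O(1/\eta)$. For either algorithm, the derivatives of $z^t$ with respect to the initial state are $O(e^{O(\eta t)})=O(1)$. Summing the updates gives

$$z^t=z^0+\eta\sum_{j<t}F_{A_j}(z^j)+e^t,\qquad\|e^t\|_{C^1}=O(\eta).$$

For Extra-MWU, $e^t$ is a sum of $t$ terms of $C^1$-size $O(\eta^2)$. For OMWU, the sum telescopes and $e^t=\eta F_{A_{t-1}}(z^{t-1})-\eta F_{A_{-1}}(z^{-1})$.

Apply the discrete Grönwall inequality to this identity and to its derivative. It shows that $z^{\mathcal T}=\Psi(z^0)+O(\eta)$ in $C^1$. Also $z^{\mathcal T}-z^{\mathcal T-1}=O(\eta)$ in $C^1$. Taking $\eta$ small proves both claims. ∎
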